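\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{remark}{\textbf{Remark}}

\begin{document}

\title{On Existence and Uniqueness of Threshold Routing with Many Highest-Bidder-First and FIFO Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study any number of parallel M/G/1 servers, each either FIFO with an admission price or non-preemptive highest-bidder-first (HBF) with a minimum bid. Customers differ in their delay cost, their value for service and their additive costs of using each server. We prove that all stable equilibria have the same loads, bid distributions and costs. Up to ties between FIFO servers, each FIFO server is chosen between two thresholds, which depend on the customer's preferences. If delay costs are not too concentrated near zero, an equilibrium exists whenever some routing is stable. Uniqueness can fail if HBF servers are replaced by non-preemptive M/M/$s$ pools with $s\ge2$.
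\end{abstract}

\section{Introduction}
\label{sec:intro}

Suppose that a job can be sent to any of several workshops. Some post a price and work in order of arrival, while others sell the positions in their queue to the highest bidders. The workshops run at different speeds, and none interrupts a job that it has started. Clients differ in how urgent their jobs are. They also differ in their distance from each workshop, in which workshops can handle their job, and in what the job is worth. A client cannot see the queues and must decide whether to order, where to order and how much to bid. We ask whether such a market has a single predictable outcome, and what that outcome looks like.

Formally, a Poisson stream of customers arrives at $N$ parallel servers. Each server is either FIFO with an admission price or follows the highest-bidder-first (HBF) policy of Kleinrock \cite{Kleinrock67} with a minimum bid. A customer has a cost $\beta$ per unit delay and a vector $\xi$ of additive costs, one for each server and one for balking. The object of study is the Wardrop equilibrium \cite{Wardrop52} in routing and bidding.

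Equilibrium bids at an isolated HBF server were found by Lui \cite{Lui85} and by Glazer and Hassin \cite{Glazer86}. Bodas, Ali and Manjunath \cite{Bodas14} added a free FIFO server and obtained a single-threshold equilibrium. Bodas and Manjunath \cite{Bodas16} let the FIFO server charge a price. For two servers of equal speed they showed that, if a certain pair of equations has a solution, then it is an equilibrium for the customers between two thresholds to choose FIFO. The strongest result known to us is that of Gao, Iyer and Topaloglu \cite{Gao19}. In their model of one fixed-price firm and one bid-based firm, with customers who differ in their delay cost, they prove existence, uniqueness and the two-threshold form. Abhishek, Kash and Key \cite{Abhishek12} allow finitely many values for service, and obtain unique cutoffs for one preemptive auction and one uncongested fixed-price service. Each of these models has a single auction. For many parallel facilities without bidding, uniqueness of the loads under customer-specific costs is due to Milchtaich \cite{Milchtaich00} and Konishi \cite{Konishi04}.

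This paper allows any number of auctions and FIFO servers, together with customer-specific costs. The usual uniqueness argument for parallel facilities requires a facility with a larger load to be worse for everyone. An HBF server does not have this property, since it can gain patient customers, lose urgent ones, and become cheaper for some customers and dearer for others. We replace the property by an inequality on the set of customers for whom the server has become dearer (Lemma~\ref{lem:compare}).

Our main result, Theorem~\ref{thm:main}, has three parts. The first is a necessary and sufficient capacity condition for existence, valid when $\beta$ is not too concentrated near zero. The second is uniqueness of the loads, bid distributions and costs, with a perturbation bound that does not depend on $N$. It assumes that the residual-work term in each HBF delay grows at most proportionally to the load, as it does in the M/G/1 queue. The third gives two thresholds for each FIFO server and each $\xi$, up to ties between FIFO servers. Theorem~\ref{thm:sharp} shows that the growth assumption is sharp among smooth residual-work terms.

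For customers who differ only in a continuously distributed $\beta$ with bounded interval support, and who cannot balk, we compute the thresholds. In this case we also find exactly when the equations of \cite{Bodas16} are solvable. This reveals a single-threshold regime that Lemma~2 of \cite{Bodas16} had incorrectly excluded.

Section~\ref{sec:prelims} sets up the model and states the result of \cite{Bodas16}. Section~\ref{sec:main} contains our results and their proofs, and Section~\ref{sec:disc} lists some open questions.

\section{Notation and Preliminaries}
\label{sec:prelims}

The servers are numbered $1,\dots,N$, and option $0$ is balking. The \emph{type} of a customer is $\theta=(\beta,\xi)$. Here $\beta\in(0,\infty)$ is its \emph{sensitivity}, and $\xi\in(-\infty,\infty]^{N+1}$ has at least one finite entry. Balking costs $\xi_0$. Paying $v$ at server $i$ for an expected sojourn time $d$ costs $\xi_i+v+\beta d$. Thus $\xi_i=\infty$ means that option $i$ is unavailable.

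Types arrive according to a Poisson process whose rate measure $\Lambda$ is an arbitrary Borel measure of total mass $\lambda\in(0,\infty)$. We write $F$ for the distribution function of $\beta$ under $\Lambda/\lambda$.

Server $i$ has capacity $\mu_i\in(0,\infty)$ and a fee $c_i\ge0$. The arrival rate to an option is called its \emph{load}. At a FIFO server, $c_i$ is the admission price, and the expected sojourn time at load $x<\mu_i$ is $h_i(x)$. The function $h_i$ is positive, continuous and strictly increasing, and it tends to infinity at $\mu_i$. For an M/G/1 queue whose service requirement has mean $1$ and second moment $2\kappa_i$,
\[
h_i(x)=\frac1{\mu_i}+\frac{\kappa_i x}{\mu_i(\mu_i-x)} .
\]

At an HBF server, a customer pays a bid $v\ge c_i$ of its choice, and equal bids are served in order of arrival. Let $B$ be the rate measure of the bids, with total mass $x<\mu_i$. The expected sojourn time of bid $v$ is
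\begin{equation}
\label{eq:delay}
d_i(v)=\tau_i+\frac{R_i(x)}{\big(\mu_i-B(v,\infty)\big)\big(\mu_i-B[v,\infty)\big)} .
\end{equation}
Here $\tau_i\ge0$, and $R_i\ge0$ is continuous and nondecreasing on $[0,\mu_i]$ and positive on $(0,\mu_i]$. The classical priority formulas \cite{Cobham54,Hassin03} have this form:
\begin{itemize}
\item the non-preemptive M/G/1 queue has $\tau_i=1/\mu_i$ and $R_i(x)=\kappa_i x$;
\item the preemptive M/M/1 queue has $\tau_i=0$ and $R_i(x)=\mu_i$;
\item the non-preemptive M/M/$s$ queue of total rate $\mu_i$ has $\tau_i=s/\mu_i$, and $R_i(x)$ is $\mu_i$ times Erlang's probability of waiting.
\end{itemize}
The first two satisfy the condition
\begin{equation}
\label{eq:R}
R_i(x)/x \text{ is nonincreasing on }(0,\mu_i).
\end{equation}
For an HBF server and $0\le r\le x$ we put
\[
g_i(r,x)=\tau_i+\frac{R_i(x)}{(\mu_i-r)^2},\qquad h_i(x)=g_i(x,x).
\]
For a FIFO server we put $g_i(r,x)=h_i(x)$. In both cases $h_i(x)$ is the longest expected sojourn time at the server, and it is strictly increasing in $x$.

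A strategy measurably assigns to each type a possibly random option and, at an HBF server, a possibly random bid. Let $p_i(\theta)$ be the probability of option $i$, and let $\lambda_i=\int p_i\,d\Lambda$. The strategy is \emph{stable} if $\lambda_i<\mu_i$ for all $i\ge1$. An \emph{equilibrium} is a stable strategy under which almost every customer minimizes its cost over all options and bids. No threshold form or monotonicity is assumed.

The \emph{profile} $\nu_i$ is the rate measure of the sensitivities of the customers who choose $i$. Given a profile of mass $\lambda_i<\mu_i$, define $y_i(s)=\nu_i(s,\infty)$ and
\begin{equation}
\label{eq:C}
\begin{aligned}
D_i(s)&=g_i(y_i(s),\lambda_i),\\
C_i(\beta)&=c_i+\int_0^\beta D_i(s)\,ds .
\end{aligned}
\end{equation}
We set $C_0=0$. Each $D_i$ is nonincreasing, so each $C_i$ is concave.

In this notation, the main result of \cite{Bodas16} reads as follows.

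\begin{theorem}[{\cite[Theorem 2]{Bodas16}}]
\label{thm:old}
Take two M/G/1 servers with the same rate and service distribution. Let server $1$ be non-preemptive HBF with $c_1=0$, and let server $2$ be FIFO with $c_2=c>0$. Let $\xi=(\infty,0,0)$ for all customers, and let $F$ be absolutely continuous on $[a,b]$. Suppose that $a<\beta_1<\beta_2<b$ have the following property: when the sensitivities in $(\beta_1,\beta_2)$ go to server $2$ and the others to server $1$, the equilibrium bid of $\beta_1$ is $c$ and $D_1(\beta_1)=h_2(\lambda_2)$. Then this routing is an equilibrium.
\end{theorem}

\begin{remark}
Theorem~\ref{thm:old} does not say whether such thresholds exist or whether there are other equilibria. Corollary~\ref{cor:two} answers both questions for strictly increasing $F$.
\end{remark}

\section{Characterizing the Wardrop Equilibrium}
\label{sec:main}

We start with two lemmas about a single server, whose index we omit. The first eliminates the bids. Its formula is the familiar envelope formula \cite{Lui85,Glazer86,Abhishek12}. We include a proof because we need arbitrary profiles and random bids.

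\begin{lemma}
\label{lem:bids}
Let $\nu$ be a profile of mass $x<\mu$ at an HBF server. There is exactly one joint measure of sensitivities and bids, with first marginal $\nu$, under which almost every bid minimizes $v+\beta d(v)$ over $v\ge c$. Under this measure the minimum equals $C(\beta)$ for every $\beta>0$. If $\beta$ is not an atom of $\nu$, its optimal bids have sojourn time $D(\beta)$.
\end{lemma}

\begin{IEEEproof}
The case $x=0$ is immediate. Let $x>0$, write $g(r)=g(r,x)$, and consider a joint measure with optimal bids. If $B$ had an atom at $v$, then \eqref{eq:delay} would give $d(v+)<d(v)$, and $v$ would be optimal for no $\beta>0$. Hence $B$ has no atoms, and $d(v)=g(B(v,\infty))$ is bounded and continuous. So $K(\beta)=\min_{v\ge c}(v+\beta d(v))$ is attained, $K$ is concave, and $K(0+)=c$.

Let $v$ and $v'$ be optimal for $\beta$ and $\beta'$, where $\beta<\beta'$. Adding the two optimality inequalities gives $d(v')\le d(v)$, and the optimality of $v$ then gives $v\le v'$. Consequently, if $s$ is not an atom of $\nu$ and $v_s$ is optimal for $s$,
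\[
y(s)\le B[v_s,\infty)=B(v_s,\infty)\le\nu[s,\infty)=y(s).
\]
Thus $d(v_s)=D(s)$. This number is a supergradient of $K$ at $s$, so $K'=D$ almost everywhere and $K=C$.

The rank $r=B(v,\infty)$ of a bid is distributed as Lebesgue measure on $(0,x)$. By the monotonicity just shown, a customer of rank $r$ almost surely has sensitivity $q(r)=\inf\{s>0:y(s)\le r\}$. Its bid must then be $C(q(r))-q(r)g(r)$. This determines the joint measure.

For existence, give rank $r\in(0,x)$ the sensitivity $q(r)$ and the bid
\[
V(r)=c+\int_r^x q(t)g'(t)\,dt .
\]
Since $V$ is continuous and strictly decreasing, bidding $V(t)$ gives sojourn time $g(t)$. The cost $V(t)+q(r)g(t)$ has derivative $(q(r)-q(t))g'(t)$ for almost every $t$, so it is smallest at $t=r$. Bids of $V(0+)$ or more cost at least its limit as $t\downarrow0$.
\end{IEEEproof}

By Lemma~\ref{lem:bids}, a stable routing $p$ belongs to an equilibrium if and only if, for almost every type,
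\begin{equation}
\label{eq:wardrop}
p_i(\theta)>0\ \Longrightarrow\ \xi_i+C_i(\beta)=\min_{0\le j\le N}\{\xi_j+C_j(\beta)\}.
\end{equation}

The next lemma is the key step. It compares two arbitrary profiles on the set where one of them gives a higher cost than the other. The idea of integrating over such a set is borrowed from $L^1$ estimates for elliptic equations \cite{Brezis73}.

\begin{lemma}
\label{lem:compare}
Consider a FIFO server, or an HBF server satisfying \eqref{eq:R}. Let $\nu$ and $\hat\nu$ be profiles of masses $x,\hat x<\mu$, with cost functions $C$ and $\hat C$. Let $S=\{\beta>0:C(\beta)>\hat C(\beta)\}$. Then
\begin{equation}
\label{eq:compare}
\nu(S)-\hat\nu(S)\ \ge\ x-\sqrt{x\hat x}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
At a FIFO server, $S=(0,\infty)$ if $x>\hat x$ and $S$ is empty otherwise. In both cases \eqref{eq:compare} holds. The same description of $S$ applies at an HBF server if $x\hat x=0$.

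Now take an HBF server with $x,\hat x>0$. Put $u=\sqrt{R(x)}$, $\hat u=\sqrt{R(\hat x)}$, and
\[
\sigma=\frac{\nu}{u}-\frac{\hat\nu}{\hat u},\qquad
\eta=\frac{\mu}{\hat u}-\frac{\mu}{u}.
\]
The difference $D(s)-\hat D(s)$ has the sign of
\[
W(s)=\frac{\mu-\hat y(s)}{\hat u}-\frac{\mu-y(s)}{u}=\sigma(s,\infty)+\eta .
\]
The function $W$ is right-continuous on $[0,\infty)$, has left limits, and tends to $\eta$ at infinity.

The set $S$ is open. Let $(l,r)$ be one of its components. The function $C-\hat C$ vanishes at $l$, including when $l=0$, and is positive just to the right of $l$. Hence $W(l)\ge0$. If $r<\infty$, the same reasoning gives $W(r-)\le0$. Since $\sigma(l,r)=W(l)-W(r-)$, we obtain
\begin{equation}
\label{eq:component}
\sigma(l,r)\ge
\begin{cases}
W(l), & r<\infty,\\
W(l)-\eta, & r=\infty.
\end{cases}
\end{equation}

Suppose that $x\le\hat x$. Then $\eta\le0$, and summing \eqref{eq:component} over the components gives $\sigma(S)\ge0$. By \eqref{eq:R}, $\hat u/u\le\sqrt{\hat x/x}$. Therefore
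\[
\nu(S)-\hat\nu(S)\ge\Big(1-\sqrt{\hat x/x}\Big)\nu(S)\ge x-\sqrt{x\hat x},
\]
where the last step uses $\nu(S)\le x$.

Suppose instead that $x>\hat x$. Then $\eta\ge0$ and $W(0)>0$, so one component has $l=0$. At most one component is unbounded. Summing \eqref{eq:component} now gives
\[
\sigma(S)\ge W(0)-\eta=\sigma(0,\infty),
\]
that is, $\sigma(S^c)\le0$. By \eqref{eq:R}, $u/\hat u\le\sqrt{x/\hat x}$, and so
\[
\nu(S^c)-\hat\nu(S^c)\le\Big(\sqrt{x/\hat x}-1\Big)\hat\nu(S^c)\le\sqrt{x\hat x}-\hat x .
\]
Subtracting this from $x-\hat x$ yields \eqref{eq:compare}.
\end{IEEEproof}

Two definitions are needed for the main theorem. For a set $A\subseteq\{1,\dots,N\}$, let $\Lambda_A$ be the arrival rate of the customers with $\xi_j=\infty$ for every $j\in\{0,\dots,N\}\setminus A$. In a given equilibrium, two FIFO servers $j$ and $k$ are \emph{tied at $\xi$} if $\xi_j+c_j=\xi_k+c_k$ and $h_j(\lambda_j)=h_k(\lambda_k)$.

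\begin{theorem}
\label{thm:main}
Consider any number of HBF and FIFO servers and any $\Lambda$, as in Section~\ref{sec:prelims}.
\begin{enumerate}
\item \emph{Existence.} Assume that $\lambda<\mu_i$ at every HBF server, or that
\begin{equation}
\label{eq:F}
\int_0^1\frac{ds}{F(s)^2}=\infty ,
\end{equation}
where $1/0=\infty$. Then an equilibrium exists if and only if
\begin{equation}
\label{eq:hall}
\Lambda_A<\sum_{i\in A}\mu_i
\end{equation}
for every nonempty set $A$ of servers.

\item \emph{Uniqueness.} Assume that every HBF server satisfies \eqref{eq:R}. Then all equilibria have the same loads, the same cost functions $C_i$, and the same joint measure of sensitivities and bids at each HBF server. Moreover, equilibria for two arrival measures $\Lambda$ and $\hat\Lambda$ satisfy
\begin{equation}
\label{eq:stab}
\sum_{i=0}^N\Big(\sqrt{\lambda_i}-\sqrt{\hat\lambda_i}\Big)^2\le\|\Lambda-\hat\Lambda\|,
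\end{equation}
where the right side is the total mass of $|\Lambda-\hat\Lambda|$.

\item \emph{Thresholds.} In every equilibrium, each FIFO server $j$ has thresholds $0\le\beta_1^j(\xi)\le\beta_2^j(\xi)\le\infty$ with the following property. Almost every customer with $\beta_1^j(\xi)<\beta<\beta_2^j(\xi)$ joins $j$ or a FIFO server tied with $j$ at $\xi$. Almost no customer with $\beta\notin[\beta_1^j(\xi),\beta_2^j(\xi)]$ joins $j$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
\emph{Existence.} Stability requires \eqref{eq:hall}. For the converse, we apply the fixed-point method of Schmeidler \cite{Schmeidler73} to a game with truncated delays and then remove the truncation.

Let $\mathcal P$ be the set of routings $p\in L^2(\Lambda)^{N+1}$ with $p_i\ge0$, $\sum_ip_i=1$, and $p_i=0$ wherever $\xi_i=\infty$. This set is nonempty and convex, and it is compact and metrizable in the weak topology. For large $n$, define $C_i^n$ as in \eqref{eq:C}, with $D_i(s)$ replaced by
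\[
\tau_i+\frac{R_i(\min\{\lambda_i,\mu_i\})}{\max\{\mu_i-y_i(s),1/n\}^2}
\]
at an HBF server and by $h_i(\min\{\lambda_i,\mu_i-1/n\})$ at a FIFO server. A best reply to $p$ is a routing that uses only minimizers of $\xi_i+C_i^n(\beta)$, with the costs computed from $p$. The best replies form a nonempty convex set.

To see that the best-reply graph is closed, let $p^k\to p$ and $\pi^k\to\pi$ weakly, where $\pi^k$ is a best reply to $p^k$. Each $\lambda_i$ and each $y_i(s)$ is a continuous linear functional of the routing. By bounded convergence, the costs converge for every $\beta$. Let $E_m$ be the set of types for which $i$ is suboptimal against $p^k$ for all $k\ge m$. Then $\pi_i^k=0$ on $E_m$ for $k\ge m$, so $\pi_i=0$ almost everywhere on $E_m$. Every type for which $i$ is suboptimal against $p$ lies in some $E_m$. Hence $\pi$ is a best reply to $p$.

A correspondence with closed graph and nonempty convex values, from a nonempty compact convex subset of a locally convex Hausdorff space to itself, has a fixed point \cite{Glicksberg52}. Take a fixed point for each $n$, and pass to a subsequence along which its loads $\lambda_i^n$ converge to limits $x_i$. Let $A=\{i\ge1:x_i\ge\mu_i\}$, and fix $\beta>0$.

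For $i\notin A$, the cost $C_i^n(\beta)$ stays bounded. For a FIFO server in $A$, it tends to infinity. If $A$ contains an HBF server $i$, then $\lambda\ge\mu_i$, so \eqref{eq:F} holds. Since $\mu_i-y_i^n(s)\le\mu_i-\lambda_i^n+\lambda F(s)$, Fatou's lemma gives
\[
\liminf_n C_i^n(\beta)\ge\int_0^\beta\frac{R_i(\mu_i)}{\lambda^2F(s)^2}\,ds=\infty .
\]
Thus almost every type with an available option outside $A$ avoids $A$ for all large $n$. Dominated convergence gives $\sum_{i\in A}\mu_i\le\sum_{i\in A}x_i\le\Lambda_A$. By \eqref{eq:hall}, $A$ is empty. For large $n$ in the subsequence the truncation is therefore inactive, and the fixed point is stable and satisfies \eqref{eq:wardrop}.

\emph{Uniqueness.} Let $p$ and $\hat p$ be equilibria for $\Lambda$ and $\hat\Lambda$. Since \eqref{eq:stab} is symmetric, we may assume that $\lambda_0\le\hat\lambda_0$. Put $\Gamma_i=C_i-\hat C_i$ and $S_i=\{\Gamma_i>0\}$. Then \eqref{eq:compare} holds for every $i\ge1$ by Lemma~\ref{lem:compare}, and for $i=0$ because $S_0$ is empty.

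Suppose that, for some type, $i$ is optimal in the first equilibrium and $j$ is optimal in the second. Then $\xi_i$ and $\xi_j$ are finite, and adding the two optimality inequalities gives
\begin{equation}
\label{eq:switch}
\Gamma_i(\beta)\le\Gamma_j(\beta).
\end{equation}
Let $f$ and $\hat f$ be the densities of $\Lambda$ and $\hat\Lambda$ with respect to $\Lambda+\hat\Lambda$, and let $J=\{i:\beta\in S_i\}$. We claim that, for almost every type,
\begin{equation}
\label{eq:pointwise}
f\sum_{i\in J}p_i-\hat f\sum_{i\in J}\hat p_i\le(f-\hat f)^+ .
\end{equation}
This is clear if the first term is zero or if $\hat f=0$. Otherwise some $i\in J$ is optimal in the first equilibrium. By \eqref{eq:switch}, every option used in the second equilibrium then lies in $J$. So $\sum_{i\in J}\hat p_i=1$, and \eqref{eq:pointwise} follows.

Integrating \eqref{eq:pointwise} and applying \eqref{eq:compare}, we get
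\begin{align*}
&\tfrac12\|\Lambda-\hat\Lambda\|+\tfrac12(\lambda-\hat\lambda)
\ge\sum_{i=0}^N\big(\nu_i(S_i)-\hat\nu_i(S_i)\big)\\
&\qquad\ge\sum_{i=0}^N\Big(\lambda_i-\sqrt{\lambda_i\hat\lambda_i}\Big)\\
&\qquad=\tfrac12\sum_{i=0}^N\Big(\sqrt{\lambda_i}-\sqrt{\hat\lambda_i}\Big)^2+\tfrac12(\lambda-\hat\lambda).
\end{align*}
This proves \eqref{eq:stab}.

Now let $\hat\Lambda=\Lambda$. The loads agree, so $\Gamma_i=0$ unless $i$ is an HBF server. By \eqref{eq:switch}, $\sum_i(p_i-\hat p_i)\arctan\Gamma_i(\beta)\le0$ for almost every type. Integrate this over the types and then integrate by parts. The boundary terms vanish because $\Gamma_i(0)=0$, the arctangent is bounded, and $y_i$ and $\hat y_i$ tend to zero. The result is
\[
\sum_{i\ \mathrm{HBF}}\int_0^\infty\frac{(D_i-\hat D_i)(y_i-\hat y_i)}{1+\Gamma_i^2}\,ds\le0 .
\]
As the loads agree, each integrand is positive where $y_i\ne\hat y_i$ and zero elsewhere. By right-continuity, $y_i=\hat y_i$ everywhere. Hence $\nu_i=\hat\nu_i$ and $C_i=\hat C_i$ at each HBF server, and Lemma~\ref{lem:bids} determines the bids.

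\emph{Thresholds.} Fix an equilibrium, a vector $\xi$ and a FIFO server $j$. Let $I$ be the set of $\beta$ for which $j$ is optimal. If $I$ is empty, take both thresholds to be $0$. Otherwise $\xi_j$ is finite. For each available option $i$, the function
\[
\psi_i(\beta)=\xi_i+C_i(\beta)-\xi_j-c_j-\beta h_j(\lambda_j)
\]
is concave. So $I=\bigcap_i\{\psi_i\ge0\}$ is an interval, and we take its endpoints as the thresholds. Almost no customer outside $I$ joins $j$.

Suppose that $i$ is also optimal at an interior point $\beta$ of $I$. Then $\psi_i$ is concave and nonnegative on $I$ and vanishes at an interior point, so it vanishes on all of $I$. This excludes $i=0$, because $h_j(\lambda_j)>0$. If $i$ is a FIFO server, it is tied with $j$ at $\xi$. If $i$ is an HBF server, then $C_i$ is affine near $\beta$. So $y_i$ is constant near $\beta$, and $\beta$ lies outside the support of $\nu_i$. The customers who join $i$ with a sensitivity outside the support of $\nu_i$ form a null set.
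\end{IEEEproof}

\begin{remark}
Condition \eqref{eq:F} holds whenever $F(s)=O(\sqrt s)$ near zero. In particular it holds if $\beta$ is bounded away from zero or has a bounded density. Corollary~\ref{cor:two} shows that it cannot be weakened. Part 2 does not assert that $p$ itself is unique, since indifferent customers may be able to exchange servers.
\end{remark}

In the non-preemptive M/G/1 queue $R(x)/x$ is constant, so this queue lies on the boundary of \eqref{eq:R}. We next show that uniqueness can fail as soon as that boundary is crossed. In a non-preemptive M/M/$s$ queue, $R(x)$ is of order $x^s$ near zero, so the following theorem applies for every $s\ge2$.

\begin{theorem}
\label{thm:sharp}
Let $(\tau,\mu,R)$ describe an HBF server, where $R$ is continuously differentiable on $(0,\mu)$ and violates \eqref{eq:R}. There is a system consisting of two such servers and two non-preemptive M/M/1 HBF servers, with finitely many customer types, that has two equilibria with different loads.
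\end{theorem}

\begin{IEEEproof}
Choose $x_0$ with $x_0R'(x_0)>R(x_0)$ and put $\alpha=R'(x_0)/(2R(x_0))$. Fix $\epsilon$ with $0<4\epsilon<2\alpha x_0-1$. For small $\delta>0$, define the positive numbers
\begin{gather*}
m_1=(1+\alpha(\mu-x_0)+\epsilon)\delta,\\
m_2=(\alpha x_0-2\epsilon)\delta,\qquad m_3=(\alpha\mu-\epsilon)\delta ,
\end{gather*}
and $n=x_0-m_3$. They satisfy $m_1+m_2-m_3=\delta$ and $\gamma:=m_2+m_3-m_1>0$.

We use three sensitivities $1=b_1<b_2<b_3$ and write a profile as the vector of its masses at these points. At the given server, compare
\[
\nu=(m_1,n+m_2,0),\qquad\hat\nu=(0,n,m_3),
\]
whose loads are $x_0+\delta$ and $x_0$. Let $\Gamma_A=C-\hat C$ and
\[
k=\sqrt{R(x_0+\delta)/R(x_0)}=1+\alpha\delta+o(\delta).
\]
The slope of $\Gamma_A$ has the sign of $k(\mu-\hat y)-(\mu-y)$. On $(b_1,b_2)$ and $(b_2,b_3)$ this quantity equals, respectively,
\begin{align*}
(k-1)(\mu-x_0)+\delta-m_1&=-\epsilon\delta+o(\delta),\\
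k(\mu-m_3)-\mu&=\epsilon\delta+o(\delta).
\end{align*}
Fix $\delta$ so small that $x_0+\delta<\mu$ and the two slopes are $-s_1<0$ and $s_2>0$. The slopes do not depend on $b_2$ or $b_3$.

At a non-preemptive M/M/1 HBF server of large capacity $M$, put $n'=M-1-m_2-m_3$ and compare
\[
\omega=(n',m_2,m_3),\qquad\hat\omega=(n'+m_1,0,0).
\]
Their loads are $M-1$ and $M-1-\gamma$. Let $\Gamma_H$ be the cost under $\omega$ minus the cost under $\hat\omega$. Then
\[
\Gamma_H(b_1)=M-1-\frac{M-1-\gamma}{(1+\gamma)^2},
\]
which tends to infinity with $M$. Beyond $b_1$, the slope of $\Gamma_H$ is at most $M/(M-m_2-m_3)^2$ in absolute value. Fix $M$ so large that $\Gamma_H(b_1)>\Gamma_A(b_1)$ and this bound is below $\min\{s_1,s_2\}$. Choosing first $b_2$ and then $b_3$ large enough, we obtain
\begin{equation}
\label{eq:three}
\begin{gathered}
\Gamma_A(b_1)<\Gamma_H(b_1),\qquad\Gamma_H(b_2)<-\Gamma_A(b_2),\\
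\Gamma_H(b_3)<\Gamma_A(b_3).
\end{gathered}
\end{equation}

Take two copies $A_1,A_2$ of the given server and two copies $H_1,H_2$ of the M/M/1 server. Each $A_i$ has a stream of rate $n$ and sensitivity $b_2$ with no other option. Each $H_i$ has such a stream of rate $n'$ and sensitivity $b_1$. There are six further streams, listed below. An entry $i\to j$ is a stream that can use only $i$ and $j$, and that uses $i$ in routing I and $j$ in routing II.
\[
\begin{array}{cc|cc}
\text{rate}&\text{sensitivity}&\multicolumn{2}{c}{\text{streams}}\\ \hline
m_1&b_1&A_1\to H_1&H_2\to A_2\\
m_2&b_2&H_1\to A_2&A_1\to H_2\\
m_3&b_3&H_1\to A_1&A_2\to H_2
\end{array}
\]
The profiles of $(A_1,A_2,H_1,H_2)$ are $(\nu,\hat\nu,\omega,\hat\omega)$ in routing I and $(\hat\nu,\nu,\hat\omega,\omega)$ in routing II. The differences $C^{\rm I}-C^{\rm II}$ are therefore $(\Gamma_A,-\Gamma_A,\Gamma_H,-\Gamma_H)$. By \eqref{eq:three}, every stream $i\to j$ satisfies
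\[
C_i^{\rm I}-C_j^{\rm I}<C_i^{\rm II}-C_j^{\rm II}
\]
at its sensitivity. Choose its $\xi_j-\xi_i$ between these two numbers. Then both routings are stable and satisfy \eqref{eq:wardrop}, and their loads at $A_1$ differ by $\delta$.
\end{IEEEproof}

We now compute the thresholds in the \emph{basic case}. By this we mean that $\xi=(\infty,0,\dots,0)$ for all customers, and that $F$ increases continuously and strictly from $0$ to $1$ on $[a,b]$, where $0\le a<b<\infty$. Let $Q:[0,\lambda]\to[a,b]$ be the inverse of $\lambda F$. For a stable load vector $x=(x_1,\dots,x_N)$ with sum $\lambda$, define
\begin{gather*}
\ell_i(t,x_i)=\big|\{r\in(0,x_i):g_i(r,x_i)>t\}\big|,\\
L(t)=\sum_{i=1}^N\ell_i(t,x_i),
\end{gather*}
where $|\cdot|$ denotes length. Note that $\ell_i$ is nondecreasing in $x_i$. Given a constant $P(0)$, put
\begin{equation}
\label{eq:P}
P(d)=P(0)-\int_0^dQ(L(t))\,dt .
\end{equation}
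This function is convex and nonincreasing. If $x_i>0$, then $L>0$ on $[0,h_i(x_i))$, so $P$ is strictly decreasing on $[0,h_i(x_i)]$.

\begin{theorem}
\label{thm:basic}
In the basic case, $x$ is an equilibrium load vector if and only if $P(0)$ can be chosen so that, for every server $i$,
\begin{equation}
\label{eq:system}
P(h_i(x_i))\le c_i,\quad\text{with equality if }x_i>0 .
\end{equation}
There is at most one such $x$, whether or not \eqref{eq:R} holds. In equilibrium, a customer with sojourn time $d$ pays $P(d)$. Up to a null set, the FIFO servers with sojourn time $d$ together serve exactly the sensitivities between $Q(L(d))$ and $Q(L(d-))$.
\end{theorem}

\begin{IEEEproof}
Take an equilibrium with loads $x$, and let $U=\min_{i\ge1}C_i$, a concave function. The profiles have no atoms. So for almost every customer at server $i$, the functions $U$ and $C_i$ agree and are differentiable at $\beta$, and the sojourn time is $D_i(\beta)=U'(\beta)$. Under $\nu_i$, the rank $y_i(\beta)$ is distributed as Lebesgue measure on $(0,x_i)$. Hence $L(d)$ is the rate of customers with $U'(\beta)>d$.

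It follows that $U(\beta)-\beta d$ is maximized over $[a,b]$ at $\beta=Q(L(d))$. Call the maximum $P(d)$. It is convex in $d$ with subgradient $-Q(L(d))$, so it has the form \eqref{eq:P}. We have
\[
U(\beta)\le C_i(\beta)\le c_i+\beta h_i(x_i),
\]
and when $x_i>0$ both are equalities at the lower end of the support of $\nu_i$. This gives \eqref{eq:system}. A customer with sojourn time $d=U'(\beta)$ pays $U(\beta)-\beta d=P(d)$. The customers with sojourn time exactly $d$ are those between $Q(L(d))$ and $Q(L(d-))$, and only a null set of them use HBF servers.

Conversely, assume \eqref{eq:system}. Regard the pairs $(i,r)$ with $0<r<x_i$ as places carrying Lebesgue measure. Give place $(i,r)$ the sojourn time $d=g_i(r,x_i)$ and the payment $P(d)$. At a used FIFO server this payment is $c_i$. At a used HBF server it decreases continuously and strictly in $r$ to $c_i$, so these bids produce the stated sojourn times.

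Match places in decreasing order of $d$ with customers in increasing order of $\beta$, randomizing among equal values of $d$. A place with sojourn time $d$ receives a sensitivity $\beta\in[Q(L(d)),Q(L(d-))]$. Then $-\beta$ is a subgradient of $P$ at $d$, so $d$ minimizes $P(t)+\beta t$ over $t\ge0$. Every available pair $(v,t)$ of payment and sojourn time has $v\ge P(t)$. This holds with equality on the closure of the range of payments at a used server, and hence also holds for higher bids. At an unused server it follows from \eqref{eq:system}. So no customer gains by deviating.

Finally, suppose that $(x,P)$ and $(\hat x,\hat P)$ satisfy \eqref{eq:system} with $x\ne\hat x$. Among the servers with $x_i>\hat x_i$, choose $i$ to maximize $t=h_i(x_i)$. Among those with $\hat x_j>x_j$, choose $j$ to maximize $\hat t=h_j(\hat x_j)$. By symmetry, assume that $t\ge\hat t$. Servers of the second kind contribute nothing to $\hat L$ beyond $\hat t$, so $L\ge\hat L$ on $(\hat t,t)$. Also $P(t)=c_i\ge\hat P(h_i(\hat x_i))\ge\hat P(t)$. By \eqref{eq:P},
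\[
P(\hat t)\ge\hat P(\hat t)=c_j\ge P(h_j(x_j)).
\]
This is impossible, because $h_j(x_j)<\hat t\le t$ and $P$ is strictly decreasing on $[0,t]$.
\end{IEEEproof}

\begin{remark}
All the thresholds can be distinct. Take identical M/G/1 servers, of which server $1$ is non-preemptive HBF and the other $n$ are FIFO. Choose $x_1>0$ and distinct FIFO loads close to $x_1$, and let $\lambda$ be the total load. The FIFO sojourn times then lie strictly between $g_1(0,x_1)$ and $h_1(x_1)$. Define the fees by equality in \eqref{eq:system}, with $c_1=0$. The equilibrium has $2n$ distinct interior thresholds, and the choice alternates between HBF and FIFO as $\beta$ increases.
\end{remark}

We close by returning to the two servers of Theorem~\ref{thm:old}, with common rate $\mu$ and $\lambda<2\mu$. Write $z$ for the FIFO load and let $z_*=(\lambda-\mu)^+$. The function $h_1(\lambda-z)-h_2(z)$ is continuous and strictly decreasing on $(z_*,\min\{\lambda,\mu\})$ and changes sign there. Let $z_0$ be its zero. For $z_*<z\le z_0$, put
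\[
\Phi(z)=\int_{h_2(z)}^{h_1(\lambda-z)}Q\big(\ell_1(t,\lambda-z)\big)\,dt .
\]
As $z$ increases, the interval shrinks strictly and the positive integrand does not increase. So $\Phi$ decreases continuously and strictly from $\overline c:=\Phi(z_*+)$ to $0$. Let
\[
z_1=\tfrac12\Big(\lambda+2\mu-\sqrt{\lambda^2+4\mu^2}\Big).
\]
Set $\underline c=\Phi(z_1)$ if $\lambda<3\mu/2$, and $\underline c=\overline c$ otherwise.

\begin{corollary}
\label{cor:two}
Consider the two servers of Theorem~\ref{thm:old} in the basic case, with $\lambda<2\mu$.
\begin{enumerate}
\item If $0<c<\underline c$, the unique equilibrium sends an interval $(\beta_1,\beta_2)$ with $a<\beta_1<\beta_2<b$ to the FIFO server.
\item If $\underline c\le c<\overline c$, the unique equilibrium sends an interval $(\beta_1,b)$ with $a<\beta_1<b$ to the FIFO server. This range of prices is nonempty exactly when $\lambda<3\mu/2$.
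\item If $c\ge\overline c$ and $\lambda<\mu$, all customers join the HBF server. If $c\ge\overline c$ and $\lambda\ge\mu$, there is no equilibrium.
\end{enumerate}
For $\lambda\ge\mu$, we have $\overline c=\infty$ if and only if \eqref{eq:F} holds. The thresholds required by Theorem~\ref{thm:old} exist exactly in case 1.
\end{corollary}

\begin{IEEEproof}
If the HBF server were unused, \eqref{eq:system} would give $P(1/\mu)\le0<c=P(h_2(\lambda))$, although $P$ is nonincreasing. So $P(h_1(\lambda-z))=0$. Then \eqref{eq:system} says that either $z_*<z<z_0$ and $\Phi(z)=c$, or $z=0$, $\lambda<\mu$ and $\overline c\le c$. This proves case 3 and gives exactly one $z$ for each $c\in(0,\overline c)$.

For that $z$, Theorem~\ref{thm:basic} gives $\beta_1=Q(m)$ and $\beta_2=Q(m+z)$, where $m=\ell_1(h_2(z),\lambda-z)>0$. Thus $\beta_1>a$. Also $\beta_2<b$ if and only if $h_2(z)>g_1(0,\lambda-z)$. This inequality reduces to $\mu z>(\lambda-z)(\mu-z)$, that is, to $z>z_1$. When it holds, sensitivity $\beta_1$ has sojourn time $h_2(z)$ at the HBF server and bids $P(h_2(z))=c$, as Theorem~\ref{thm:old} requires. Conversely, thresholds as in Theorem~\ref{thm:old} give an equilibrium with $z>0$ and $\beta_2<b$.

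A direct calculation shows that $z_1>z_*$ exactly when $\lambda<3\mu/2$. In that case $z_1<z_0$, because $h_2(z_1)=g_1(0,\lambda-z_1)<h_1(\lambda-z_1)$. Cases 1 and 2 follow.

Now let $\lambda\ge\mu$. By monotone convergence,
\[
\overline c=\int_{h_2(\lambda-\mu)}^\infty Q\Big(\min\Big\{\mu,\sqrt{\tfrac{\kappa\mu}{t-1/\mu}}\Big\}\Big)\,dt .
\]
This is infinite exactly when $\int_0^\lambda Q(u)u^{-3}\,du$ is. By Tonelli's theorem, the latter integral equals $\frac1{2\lambda^2}\int_0^b(F(s)^{-2}-1)\,ds$.
\end{IEEEproof}

\begin{remark}
Lemma~2 of \cite{Bodas16} states that the routing in case 2 is never an equilibrium. Its proof gives the highest bidder the sojourn time $1/\mu$. Without preemption, that customer must also wait for the job in service, so a lightly loaded FIFO server can be faster than every position in the HBF queue. Theorem~\ref{thm:old} is not affected.
\end{remark}

\textbf{Example:} Take the parameters used in \cite{Bodas16}, namely $\mu=5$, $\lambda=4$, exponential service and $\beta$ uniform on $[0,10]$. Then $z_1=7-\sqrt{29}$. For $z\le z_1$ and $x=4-z$,
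\[
\Phi(z)=\frac{x^3}{10(5-x)}+\frac{5x}{2}\Big(\frac{x}{25}-\frac{z}{5(5-z)}\Big).
\]
Hence $\underline c\approx0.519$ and $\overline c=8$. At $c=1.875$ we get $z=1$, so the customers with $\beta>7.5$ choose FIFO. As a check, the highest bid is $1.35$ and buys an expected wait of $0.12$, while the FIFO wait is $0.05$. A customer with $\beta=7.5$ is indifferent, since $1.35+7.5(0.12)=1.875+7.5(0.05)$.

\section{Discussion}
\label{sec:disc}

With M/G/1 servers, the equilibrium loads, bids and costs are uniquely determined however many auctions compete and whatever additive preferences the customers have. Each server's revenue is therefore a well-defined function of the fees wherever an equilibrium exists. Theorems~\ref{thm:sharp} and~\ref{thm:basic} show where this stops. Non-preemptive server pools keep uniqueness in the basic case, but can lose it when customers have preferences over the servers.

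Several questions remain open. We have not determined the revenue-maximizing fees asked for in \cite{Bodas16}, although \eqref{eq:system} expresses the fee differences in terms of the loads in the basic case. We do not know when price competition among several servers has a pure equilibrium. Finally, when \eqref{eq:F} fails a stable equilibrium may not exist, and it would be natural to study a model in which an HBF server may run exactly at capacity.

\end{document}
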